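# A sharp factor of two between the exact and profile likelihoods in the Cox model with ties

Claude

*Autonomous unpublished manuscript*

## Abstract

The baseline hazard at a tied failure time can be conditioned away, which gives Cox's exact estimator, or fitted, which gives the profile estimator. The two are known to agree asymptotically when risk sets are large and ties fall on finitely many times. In matched pairs they are known to differ by a factor of exactly two. We prove that matched pairs are the worst case.

In every data set where the exact estimator is finite and unique, the profile estimator with one covariate lies between the exact estimator and its double. With several covariates it lies in the ball that has this segment as a diameter, in an explicit covariance metric that depends on the two fits. The likelihood ratio statistics for $\beta=0$ have a ratio between one and two. The same holds for any simple hypothesis once the profile likelihood is given a suitable offset. This last result rests on a sharp matrix inequality: the covariance of rejective sampling lies between Hájek's approximation and twice that approximation. None of these inequalities restricts the dimension, the risk set sizes or the pattern of ties.

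## 1 Introduction

Suppose that several subjects in a risk set fail at the same time. The model of Cox (1972) describes this event by a logistic regression whose intercept is a nuisance parameter. Cox removed the intercept by conditioning on the number of failures. The common alternative is to maximize over it. The same choice arises in matched case-control studies and in logit panels with fixed effects, where the two methods are called conditional and unconditional maximum likelihood.

The relationship between the methods is understood at two extremes. At one extreme the risk sets are large. Baer (2026) derived the efficient score of the Cox model with ties and used it to construct a profile estimator that is cheaper to compute than the exact one. He proved that both are asymptotically efficient when the dimension is fixed and the failure distribution has finitely many mass points. His analysis of the exact estimator uses the expansions of Arratia, Goldstein and Langholz (2005) for the rejective sampling of Hájek (1964). At the other extreme every risk set is a pair, and the unconditional estimator is exactly twice the conditional one (Andersen, 1973; Abrevaya, 1997).

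Most data sets fall between these extremes. For them there are numerical studies, which find that profiling inflates the coefficient (Breslow, 1981; Greene, 2004), and bias expansions for growing strata (Hahn and Newey, 2004). For a single $2\times2$ table, exact and approximate moments were compared by Harkness (1965) and Kou and Ying (1996). Tan (2020) discusses related estimators for discrete survival data. We know of no earlier result that fixes the direction and the largest size of the discrepancy for arbitrary risk sets and covariates.

This paper gives three such results, all of them deterministic.

1. **Information (Theorem 1).** The exact information in a risk set is between one and two times the efficient information formula, evaluated at the exact conditional hazards.
2. **Likelihood (Theorem 2).** Around any coefficient value, the profile likelihood with a suitable offset lies between the exact likelihood and a twofold dilation of it. At zero no offset is needed.
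3. **Estimators (Theorem 3).** If the exact estimator $\widehat\beta$ is finite and unique, then so is the profile estimator $\widetilde\beta$, and $\|\widetilde\beta-\tfrac32\widehat\beta\|_\Omega\le\tfrac12\|\widehat\beta\|_\Omega$. Here $\Omega$ is a weighted covariance matrix computed from the two fits. With one covariate, $\widetilde\beta$ is between $\widehat\beta$ and $2\widehat\beta$.

These results bound the loss from profiling in a censored sample, in any dimension and with any number of tied times. They also bound the inconsistency of the fixed effects logit estimator for every stratum size.

Section 2 sets up the two likelihoods. Section 3 compares them, and Section 4 compares their maximizers. All proofs are in the Supplementary Material that follows the discussion.

## 2 Background

### 2.1 The Cox model at tied times

At a mass point, the Cox model gives a subject with covariates $L\in\mathbb R^p$ the failure probability $\operatorname{expit}(\alpha+\beta^\top L)$. The intercept $\alpha$ is specific to that time. The estimators below use the data only through the risk sets, so we take those as the starting point.

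Let $\mathcal S$ be a finite collection of risk sets. Set $s$ has $m_s$ members, with covariates $L_{si}\in\mathbb R^p$ and failure indicators $y_{si}\in\{0,1\}$. Put $d_s=\sum_i y_{si}$ and $\theta_s(\beta)=(\beta^\top L_{si})_{i\le m_s}$. A set in which nobody or everybody fails contributes to neither likelihood, so we assume $1\le d_s\le m_s-1$.

No relation between different sets is required. Stratification, delayed entry and time-dependent covariates are therefore covered. We drop the index $s$ when discussing a single set.

**Assumption 1.** There is no $b\neq0$ such that $b^\top L_{si}$ is constant in $i$ for every $s$.

Except in Corollary 3, we do not assume that the data follow the model.

### 2.2 Estimator review

Let $e_d$ be the elementary symmetric polynomial of degree $d$, and define
$$\psi(\theta)=\log e_d(e^{\theta_1},\dots,e^{\theta_m}),\qquad \pi=\nabla\psi(\theta),\qquad \Sigma=\nabla^2\psi(\theta).$$
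Thus $\pi$ and $\Sigma$ are the mean and covariance of independent Bernoulli variables with log odds $\theta_i$, conditioned to sum to $d$. This law is known as rejective sampling. We call the $\pi_i$ the *conditional hazards*. The *exact estimator* $\widehat\beta$ maximizes
$$\ell(\beta)=\sum_{s\in\mathcal S}\big[y_s^\top\theta_s(\beta)-\psi_s\{\theta_s(\beta)\}\big].$$

Maximizing the logistic likelihood over the intercept replaces $\psi$ by
$$\widetilde\psi(\theta)=\min_{\alpha}\Big\{\sum_i\log(1+e^{\alpha+\theta_i})-d\alpha\Big\}.$$
Its gradient is the vector of fitted hazards $q_i=\operatorname{expit}(\alpha+\theta_i)$, where $\alpha$ solves $\sum_iq_i=d$.

Fix a collection $\mathcal J\subseteq\mathcal S$ that contains every set with $d_s\ge2$. Let $\widetilde\ell$ be $\ell$ with $\psi_s$ replaced by $\widetilde\psi_s$ for $s\in\mathcal J$. For $s\notin\mathcal J$ the fitted hazards remain $q_i=e^{\theta_i}/\sum_je^{\theta_j}$. The *profile estimator* $\widetilde\beta$ maximizes $\widetilde\ell$.

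Taking $\mathcal J=\{s:d_s\ge2\}$ gives the estimator proposed by Baer (2026). Taking $\mathcal J=\mathcal S$ gives logistic regression with one intercept per set. Under Assumption 1, both $\ell$ and $\widetilde\ell$ are strictly concave.

**Example 1 (Pairs).** If $m=2$, then $\widetilde\psi(\theta)=2\psi(\theta/2)$. Hence $\widetilde\beta=2\widehat\beta$ when every set is a profiled pair.

## 3 The information bounds

We first compare conditioning and profiling within one risk set, and then sum over the sets.

### 3.1 The conditional hazards

Differences between the log odds of the fitted hazards $q_i$ in a profiled set equal the differences between the $\theta_i$. Conditioning stretches these differences by a controlled amount. For $M\ge0$, define
$$\lambda^-(m,M)=\frac1{1+(m-2)e^{M}},\qquad \lambda^+(m,M)=\frac1{1+(m-2)e^{-M}},$$
so that $0<\lambda^-\le\lambda^+\le1$.

**Lemma 1.** Suppose that $\max_i\theta_i-\min_i\theta_i\le M$. For every $1\le d\le m-1$ and $i\ne j$,
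$$\operatorname{logit}\pi_i-\operatorname{logit}\pi_j=(1+\kappa_{ij})(\theta_i-\theta_j)$$
for some $\kappa_{ij}\in[\lambda^-(m,M),\lambda^+(m,M)]$.

The bounds do not depend on the number of tied failures.

### 3.2 The information

Put $v_i=\pi_i(1-\pi_i)$, $V=\sum_iv_i$ and
$$H=\operatorname{diag}(v)-\frac{vv^\top}{V},\qquad\text{so that}\qquad x^\top Hx=\min_c\sum_iv_i(x_i-c)^2 .$$
This is the approximation to $\Sigma$ due to Hájek (1964).

Let $\mathbf L$ be the $m\times p$ covariate matrix of the set. Then $\mathbf L^\top\Sigma\mathbf L$ is the set's contribution to the exact information. The matrix $\mathbf L^\top H\mathbf L$ is the sample version of Baer's efficient information at a mass point, with the $\pi_i$ as hazards.

**Theorem 1.** For every $m\ge2$, $1\le d\le m-1$ and $\theta\in\mathbb R^m$,
$$H\preceq\Sigma\preceq2H .$$
More precisely, modulo constant vectors, the eigenvalues of $\Sigma$ relative to $H$ are $1+\epsilon_1,\dots,1+\epsilon_{m-1}$, where $\epsilon_k\ge0$ and $\sum_k\epsilon_k=1$.

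The upper bound also follows from the negative correlations of rejective sampling. The substance of the theorem is the lower bound. Its proof borders the off-diagonal part of $\Sigma$ with two artificial subjects, of zero and infinite risk, and shows that the resulting Schur complement is semidefinite.

We recall that the lower bound was conjectured by Anari, Haqi and Ma in work on correlated sampling, and that Cesari and Colomboni obtained it with $H/2$ in place of $H$. These two preprints are credited from memory, and nothing below depends on them.

**Example 2 (Equal risks).** If $\theta$ is constant, then $\Sigma=\frac m{m-1}H$. Taking $m=2$ and $m\to\infty$ shows that neither constant in Theorem 1 can be improved. For general $\theta$ the same single degree of freedom is divided unevenly among the directions.

### 3.3 The likelihood

Fix $\beta$ and let $\eta_s=\operatorname{logit}\pi_s\{\theta_s(\beta)\}$, coordinatewise. The profile log likelihood ratio with offset $\eta$ is
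$$\widetilde\ell_\beta(\delta)=\sum_{s\in\mathcal S}y_s^\top\theta_s(\delta)-\sum_{s\in\mathcal J}\big[\widetilde\psi_s\{\eta_s+\theta_s(\delta)\}-\widetilde\psi_s(\eta_s)\big]-\sum_{s\notin\mathcal J}\big[\psi_s\{\theta_s(\beta+\delta)\}-\psi_s\{\theta_s(\beta)\}\big].$$
At $\beta=0$ the offset is constant within each set, so $\widetilde\ell_0(\delta)=\widetilde\ell(\delta)-\widetilde\ell(0)$.

**Theorem 2.** For every data set and all $\beta,\delta\in\mathbb R^p$,
$$\ell(\beta+\delta)-\ell(\beta)\ \le\ \widetilde\ell_\beta(\delta)\ \le\ 2\{\ell(\beta+\delta/2)-\ell(\beta)\}.$$
Consequently the statistics $\mathrm{LR}(\beta)=2\{\sup\ell-\ell(\beta)\}$ and $\widetilde{\mathrm{LR}}(\beta)=2\sup_\delta\widetilde\ell_\beta(\delta)$ satisfy
$$\mathrm{LR}(\beta)\le\widetilde{\mathrm{LR}}(\beta)\le2\,\mathrm{LR}(\beta).$$

The upper bound is attained when all sets are profiled pairs.

Parts of Theorem 2 can be derived from known inequalities. At $\beta=0$, the lower bound follows from Hoeffding (1956) and the upper bound from the entropy inequality of Carlen, Lieb and Loss (2006). At general $\beta$, the upper bound is closely related to entropic independence (Anari et al., 2022). The lower bound at general $\beta$ is the part that needs the sharp constant in Theorem 1.

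## 4 Comparison of the estimators

### 4.1 The general bound

Let $\pi_{si}$ be the conditional hazards at $\widehat\beta$, and let $q_{si}$ be the fitted hazards at $\widetilde\beta$. Put $g_s=\operatorname{logit}$ for $s\in\mathcal J$ and $g_s=\log$ otherwise. Define the positive weights
$$\omega_{si}=\frac{\pi_{si}-q_{si}}{g_s(\pi_{si})-g_s(q_{si})},$$
read as $1/g_s'(\pi_{si})$ when $\pi_{si}=q_{si}$. With $\bar L_s$ the $\omega$-weighted mean of the covariates in set $s$, let
$$\Omega=\sum_s\sum_i\omega_{si}(L_{si}-\bar L_s)(L_{si}-\bar L_s)^\top,\qquad \|b\|_\Omega^2=b^\top\Omega b .$$
This is the profile information matrix with derivatives replaced by secants between the two fits.

Let $M_s$ be the range of $\widehat\beta^\top L_{si}$ over $i$. Put $\lambda_s^\pm=\lambda^\pm(m_s,M_s)$ for $s\in\mathcal J$ and $\lambda^\pm_s=0$ otherwise. Finally, let
$$r_-=1+\min_s\lambda_s^-,\qquad r_+=1+\max_s\lambda_s^+,$$
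so that $1\le r_-\le r_+\le2$.

**Theorem 3.** Under Assumption 1, $\widehat\beta$ exists if and only if $\widetilde\beta$ exists. In that case $\Omega$ is positive definite and
$$\Big\|\widetilde\beta-\frac{r_++r_-}2\,\widehat\beta\Big\|_\Omega\le\frac{r_+-r_-}2\,\|\widehat\beta\|_\Omega .$$
In particular,
$$\|\widetilde\beta-\tfrac32\widehat\beta\|_\Omega\le\tfrac12\|\widehat\beta\|_\Omega\qquad\text{and}\qquad\|\widehat\beta\|_\Omega\le\|\widetilde\beta\|_\Omega\le2\|\widehat\beta\|_\Omega .$$
If $\widehat\beta\ne0$, the cosine of the $\Omega$-angle between the two estimators is at least $2\sqrt2/3>0.94$.

The proof represents $\widetilde\beta$ as a weighted least squares fit to the transformed conditional hazards, and then applies Lemma 1.

With one covariate the metric plays no role. We can then also include the estimator $\widehat\beta_B$ of Breslow (1974), which replaces $\psi(\theta)$ by $d\log\sum_ie^{\theta_i}$.

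**Corollary 1.** Suppose that $p=1$, Assumption 1 holds and $\widehat\beta$ exists. If $\widehat\beta\ge0$, then
$$0\le\widehat\beta_B\le\widehat\beta\le r_-\widehat\beta\le\widetilde\beta\le r_+\widehat\beta\le2\widehat\beta .$$
If $\widehat\beta\le0$, all the inequalities are reversed.

The Breslow comparison reflects a known monotonicity of inclusion probabilities; see Yu (2012). If all sets are profiled and have size $m$, then $r_-$ and $r_+$ tend to $m/(m-1)$ as the ranges $M_s$ shrink. The corollary therefore gives finite-sample error bounds for the customary correction factor $(m-1)/m$.

**Example 3 (One exposed subject).** Suppose that each set is profiled and has $m\ge3$ members, one exposed member and one failure. Let $f\in(0,1)$ be the fraction of sets in which the exposed member fails. Then
$$e^{\widehat\beta}=\frac{(m-1)f}{1-f},\qquad e^{\widetilde\beta}=\frac{f(m-2+f)}{(1-f)^2}.$$
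The ratio $\widetilde\beta/\widehat\beta$ tends to $1$ as $f\to0$ and to $2$ as $f\to1$. Both constants are thus sharp for every $m\ge3$. Exchanging failures and survivors gives the same ratios with $m-1$ tied failures per set.

There is no coordinatewise version of Theorem 3. To see this, combine two one-covariate data sets that have different ratios $\widetilde\beta/\widehat\beta$, giving each its own coefficient. Rescale the covariates so that $\widehat\beta_1=\widehat\beta_2\neq0$. The contrast $\beta_1-\beta_2$, which is a coordinate after reparametrization, then has exact estimate zero and a nonzero profile estimate.

### 4.2 Large risk sets

The next bound can be evaluated from the profile fit alone.

**Corollary 2.** Suppose that Assumption 1 holds and $\widetilde\beta$ exists. Suppose that $\widetilde\beta^\top L_{si}$ has range at most $M$ within each $s\in\mathcal J$. Then
$$\mathrm{LR}(\widetilde\beta)\le\frac{M^2e^{2M}}2\sum_{s\in\mathcal J}\frac{d_s}{m_s^2}.$$
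For one unstratified right-censored sample without delayed entry, and nonempty $\mathcal J$, it follows that
$$\mathrm{LR}(\widetilde\beta)\le\frac{M^2e^{2M}}{\min_{s\in\mathcal J}m_s}.$$

Consider such a sample of size $n$, with $M$ bounded and the profiled risk sets of order $n$. The profile estimator then maximizes the exact log likelihood to within $O(1/n)$, however the dimension and the number of tied times grow.

### 4.3 Small risk sets

Now consider independent and identically distributed strata of fixed size $m\ge2$, each with a single mass point. Given covariates $L_1,\dots,L_m$ and a real intercept $\alpha$, failures are independent with probabilities $\operatorname{expit}(\alpha+\beta_0^\top L_i)$. The intercept may depend arbitrarily on the covariates. This is the fixed effects logit model, and we take $\mathcal J=\mathcal S$.

**Corollary 3.** Suppose that $\mathbb E\|L_i\|^2<\infty$ for each $i$, and that no $b\ne0$ has $b^\top L_1=\dots=b^\top L_m$ almost surely. As the number of strata grows, $\widetilde\beta$ converges in probability to a limit $\beta_*$. With $\Omega_*$ the population version of $\Omega$,
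$$\|\beta_*-\tfrac32\beta_0\|_{\Omega_*}\le\tfrac12\|\beta_0\|_{\Omega_*}.$$
If $\beta_0\neq0$, then $\|\beta_*\|_{\Omega_*}>\|\beta_0\|_{\Omega_*}$, so the estimator is inconsistent. If also $p=1$, then $1<\beta_*/\beta_0\le2$, with equality exactly when $m=2$.

### 4.4 Computation

Theorem 2 also shows how to correct the profile estimator by iteration.

**Corollary 4.** Suppose that Assumption 1 holds and $\widehat\beta$ exists. Starting from any $\beta^{(0)}$, define
$$\beta^{(k+1)}=\beta^{(k)}+\tfrac12\arg\max_\delta\widetilde\ell_{\beta^{(k)}}(\delta).$$
Then $\mathrm{LR}(\beta^{(k)})\le2^{-k}\,\mathrm{LR}(\beta^{(0)})$ for every $k$.

Each step uses one evaluation of the conditional hazards and one profile fit with an offset. The rate does not depend on the data, and $\widetilde{\mathrm{LR}}(\beta^{(k)})$ gives the remaining error to within a factor of two. The argument is of the kind used for relatively smooth objectives (Lu, Freund and Nesterov, 2018).

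## 5 Discussion

The doubling in matched pairs is the standard warning against fitting one intercept per risk set. The results above show that no other design inflates the coefficient more, and that profiling never shrinks it. With several covariates these statements refer to the $\Omega$-norm. Corollary 2 indicates when the difference is negligible.

Theorem 1 also applies to survey sampling. Under rejective sampling, Hájek's formula never overstates the variance of a Horvitz–Thompson estimator, and it is always at least half of that variance.

The results have limits. They do not bound the ratio for an individual coefficient in a multiple regression, or for a test of a composite hypothesis. The contrast in Section 4.1 shows that no such bound exists. They also do not cover the approximation of Efron (1977), whose score at zero weights the risk sets differently from the exact score.

---

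# Supplementary Material

## A The conditional hazards

### A.1 Notation and standard facts

Fix a risk set and put $w_i=e^{\theta_i}$. Write $e_l=e_l(w_1,\dots,w_m)$, with $e_l=0$ when $l$ is negative or exceeds the number of variables. Superscripts list omitted variables, so that $e_l=e_l^i+w_ie^i_{l-1}$. Define
$$T_l=e_l^2-e_{l-1}e_{l+1},\qquad \Delta_{r,l}=\det(e_{l+a-b})_{1\le a,b\le r},$$
so that $T_l=\Delta_{2,l}$. We use three standard facts.

**(F1)** For positive variables, $e_ae_b\ge e_{a-c}e_{b+c}$ whenever $a\le b$ and $c\ge0$. This is the log-concavity of the sequence $(e_l)$.

**(F2)** For $n\ge0$ positive variables and $0\le l\le n$, we have $\Delta_{r,l}>0$. By the dual Jacobi–Trudi identity, $\Delta_{r,l}$ is the Schur polynomial of the rectangle with $l$ rows of length $r$. That polynomial is a nonempty sum of monomials (Macdonald, 1995, Sections I.3 and I.5).

**(F3)** The map $\theta\mapsto\pi$ is a diffeomorphism from $\mathbb R^m$ modulo constants onto $\mathcal P=\{\pi\in(0,1)^m:\sum_i\pi_i=d\}$. This is the mean parametrization of an exponential family; see Chen, Dempster and Liu (1994).

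The covariance of two binary variables is $P(1,1)P(0,0)-P(1,0)P(0,1)$. Hence, for $i\ne j$,
$$c_{ij}:=-\Sigma_{ij}=\frac{w_iw_jT^{ij}_{d-1}}{e_d^2}>0,\qquad\text{and}\qquad\sum_{j\ne i}c_{ij}=v_i. \tag{A.1}$$
The second identity holds because the number of failures is fixed.

### A.2 Proof of Lemma 1

Put $u_i=\operatorname{logit}\pi_i-\theta_i=\log(e^i_{d-1}/e^i_d)$. For every $i$, this is the same symmetric function of the coordinates other than $\theta_i$. For $k\ne i$,
$$K_{ik}:=-\frac{\partial u_i}{\partial\theta_k}=\frac{c_{ik}}{v_i}>0,\qquad \sum_{k\ne i}K_{ik}=1 .$$
The value $u_j$ is obtained from $u_i$ by moving the argument $\theta_j$ to $\theta_i$. Therefore
$$u_i-u_j=\int_{\theta_j}^{\theta_i}K_{ij}\big|_{\theta_j=t}\,dt. \tag{A.2}$$

Take $k\notin\{i,j\}$ and write $a_l=e_l^{ijk}$. Then $T^{ik}_{d-1}=h(w_j)$ and $T^{ij}_{d-1}=h(w_k)$, where
$$h(w)=(a_{d-1}^2-a_{d-2}a_d)+w(a_{d-2}a_{d-1}-a_{d-3}a_d)+w^2(a_{d-2}^2-a_{d-3}a_{d-1}).$$
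The three coefficients are nonnegative by (F1). So $\log\{h(w)/w\}$ is a 1-Lipschitz function of $\log w$. By (A.1),
$$\frac{K_{ik}}{K_{ij}}=\frac{h(w_j)/w_j}{h(w_k)/w_k}\in\big[e^{-|\theta_j-\theta_k|},\,e^{|\theta_j-\theta_k|}\big].$$

Along the path in (A.2) we have $|t-\theta_k|\le M$. Since $1/K_{ij}=1+\sum_{k\ne i,j}K_{ik}/K_{ij}$, the integrand lies in $[\lambda^-(m,M),\lambda^+(m,M)]$. Take $\kappa_{ij}$ to be its average over the path, or any point of that interval if $\theta_i=\theta_j$. ∎

## B Proof of Theorem 1

Let $A$ be the $m\times m$ matrix with zero diagonal and $A_{ij}=T^{ij}_{d-1}$ for $i\ne j$. We show that $A$ has at most one positive eigenvalue. Define
$$B=\begin{pmatrix}T_{d-1}&T_d\\T_d&T_{d+1}\end{pmatrix},\qquad b_i=\begin{pmatrix}T^i_{d-1}\\T^i_d\end{pmatrix}.$$
The Desnanot–Jacobi identity and (F2) give
$$\det B=T_{d-1}T_{d+1}-T_d^2=-e_d\,\Delta_{3,d}<0. \tag{B.1}$$
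Thus $B$ has one positive and one negative eigenvalue. Define the symmetric matrix $S$ by
$$S_{ij}=A_{ij}-b_i^\top B^{-1}b_j\qquad(1\le i,j\le m).$$
Lemmas B.1 and B.3 will imply that $S\preceq0$.

### B.1 The off-diagonal entries

**Lemma B.1.** For $i\ne j$, $S_{ij}=w_iw_je_d\,\Delta^{ij}_{4,d-1}/\Delta_{3,d}>0$.

*Proof.* For polynomials $f,g$ of degree at most three, let $[f,g]$ be the coefficient of $z^{d+2}$ in $f(z)g(z)\prod_{k\ne i,j}(1+w_kz)$. In the monomial basis, this bilinear form has matrix $(e^{ij}_{d+2-a-b})_{0\le a,b\le3}$. Reversing four columns is an even permutation, so this matrix has determinant $\Delta^{ij}_{4,d-1}$.

Now consider the ordered basis
$$z(1+wz),\qquad z^2(1+wz),\qquad 1+wz,\qquad z,$$
whose coefficient matrix has determinant $w^2$. Use it with $w=w_i$ for the rows and $w=w_j$ for the columns. The matrix of the form becomes
$$G=\begin{pmatrix}e_d&e_{d-1}&e_{d+1}&e_d^j\\ e_{d-1}&e_{d-2}&e_d&e^j_{d-1}\\ e_{d+1}&e_d&e_{d+2}&e^j_{d+1}\\ e^i_d&e^i_{d-1}&e^i_{d+1}&e^{ij}_d\end{pmatrix},\qquad \det G=w_i^2w_j^2\,\Delta^{ij}_{4,d-1}.$$

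Index $G$ from $0$ to $3$. By Sylvester's identity, the matrix $G'=(G_{00}G_{ab}-G_{a0}G_{0b})_{1\le a,b\le3}$ has determinant $e_d^2\det G$. Using $e_l=e^i_l+w_ie^i_{l-1}$ and its analogue for $j$, we find
$$G'=\begin{pmatrix}-T_{d-1}&T_d&w_jT^j_{d-1}\\ T_d&-T_{d+1}&-w_jT^j_d\\ w_iT^i_{d-1}&-w_iT^i_d&-w_iw_jT^{ij}_{d-1}\end{pmatrix}.$$
Equivalently,
$$G'=-\operatorname{diag}(1,-1,-w_i)\begin{pmatrix}B&b_j\\ b_i^\top&A_{ij}\end{pmatrix}\operatorname{diag}(1,-1,-w_j).$$
Hence $\det G'=-w_iw_j\,S_{ij}\det B$. Equating the two expressions for $\det G'$ and using (B.1) proves the formula. Positivity follows from (F2). ∎

### B.2 A positive test vector

**Lemma B.2.** For $n$ variables and $l\ge0$,
$$\sum_jT_l^j=(n-l+1)T_l-e_l^2,\qquad \sum_jw_jT^j_l=e_le_{l+1},\qquad \sum_jw_j^2T_l^j=(l+2)T_{l+1}-e_{l+1}^2 .$$

*Proof.* Let $\mu_{a,b}$ be the sum of all monomials in which $a$ variables are squared, $b$ variables appear once, and the rest are absent. Let $C_k=\binom{2k}k-\binom{2k}{k-1}$ be the $k$th Catalan number. Then $(k+1)C_k=\binom{2k}k$ and $(2k+1)C_k=\binom{2k+1}k$. Counting the ways to divide the unsquared variables between two factors gives
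$$e_l^2=\sum_k(k+1)C_k\,\mu_{l-k,2k},\qquad e_le_{l+1}=\sum_k(2k+1)C_k\,\mu_{l-k,2k+1},\qquad T_l=\sum_kC_k\,\mu_{l-k,2k}.$$
The Catalan expansion of $T_l$ also underlies Brändén (2011). Counting the choices of $j$ gives
$$\sum_j\mu^j_{a,b}=(n-a-b)\mu_{a,b},\qquad\sum_jw_j\mu^j_{a,b}=(b+1)\mu_{a,b+1},\qquad\sum_jw_j^2\mu^j_{a,b}=(a+1)\mu_{a+1,b}.$$
With $(a,b)=(l-k,2k)$, the three multipliers are $(n-l+1)-(k+1)$, $2k+1$ and $(l+2)-(k+1)$. Multiply by $C_k$ and sum over $k$. In the third identity the extra term $k=l+1$ has multiplier zero. ∎

**Lemma B.3.** There is a vector $x$ with positive entries such that $(Sx)_i\le0$ for every $i$.

*Proof.* Define
$$\gamma_0=e_{d-1}e_d-e_{d-2}e_{d+1},\qquad\gamma_1=e_d^2-e_{d-2}e_{d+2},\qquad\gamma_2=e_de_{d+1}-e_{d-1}e_{d+2}.$$
By (F1), $\gamma_0\ge0$, $\gamma_2\ge0$ and $\gamma_1\ge T_d>0$. The vector $(\gamma_0,-\gamma_1,\gamma_2)$ is the cross product of $(e_d,e_{d-1},e_{d-2})$ and $(e_{d+2},e_{d+1},e_d)$, so it is orthogonal to both. Put
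$$x_j=\gamma_0w_j^2+\gamma_1w_j+\gamma_2>0,\qquad \zeta=\begin{pmatrix}(m-d+1)\gamma_2\\(d+1)\gamma_0\end{pmatrix}.$$

Apply Lemma B.2 to all $m$ variables, with $l=d-1$ and with $l=d$. This gives
$$\sum_jx_jb_j=B\zeta-e_d\begin{pmatrix}\gamma_0e_d-\gamma_1e_{d-1}+\gamma_2e_{d-2}\\ \gamma_0e_{d+2}-\gamma_1e_{d+1}+\gamma_2e_d\end{pmatrix}=B\zeta .$$

Next fix $i$ and write $a_l=e^i_l$. Apply Lemma B.2 to the other $m-1$ variables, with $l=d-1$. This gives
$$(Ax)_i=b_i^\top\zeta-Q_i,\qquad Q_i=\gamma_0a_d^2-\gamma_1a_da_{d-1}+\gamma_2a_{d-1}^2 .$$
The last two displays show that $(Sx)_i=-Q_i$. It remains to prove $Q_i\ge0$.

Let $R_l=(a_l,a_{l-1},a_{l-2})$ and $\xi=(a_d^2,\,a_da_{d-1},\,a_{d-1}^2)$. The cross product formula gives
$$Q_i=\det(\xi,\ R_d+w_iR_{d-1},\ R_{d+2}+w_iR_{d+1}).$$
Put
$$\rho_+=a_da_{d+1}-a_{d-1}a_{d+2},\qquad\rho_-=a_{d-2}a_{d-1}-a_{d-3}a_d .$$
Both are nonnegative by (F1). Since
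$$\xi=a_dR_d+(0,0,T^i_{d-1})=a_{d-1}R_{d+1}+(T^i_d,0,0),$$
we obtain
$$\det(\xi,R_d,R_{d+2})=T^i_{d-1}\rho_+,\qquad\det(\xi,R_{d-1},R_{d+1})=T^i_d\rho_-,\qquad\det(\xi,R_d,R_{d+1})=T^i_{d-1}T^i_d .$$
Direct expansion gives $\det(\xi,R_{d-1},R_{d+2})=\rho_-\rho_+-T^i_{d-1}T^i_d$. Therefore
$$Q_i=T^i_{d-1}\rho_++w_i\rho_-\rho_++w_i^2T^i_d\rho_-\ge0 .\qquad∎$$

### B.3 Completion of the proof

Take $x$ from Lemma B.3. For every $z\in\mathbb R^m$, Lemmas B.1 and B.3 give
$$z^\top Sz=\sum_i\frac{(Sx)_i}{x_i}z_i^2-\sum_{i<j}S_{ij}x_ix_j\Big(\frac{z_i}{x_i}-\frac{z_j}{x_j}\Big)^2\le0 .$$
Thus $A\preceq(b_i^\top B^{-1}b_j)_{i,j}$. The matrix on the right has at most one positive eigenvalue by (B.1), so the same is true of $A$.

Let $C$ be the matrix with zero diagonal and off-diagonal entries $c_{ij}$. By (A.1) it is congruent to $A$, so it too has at most one positive eigenvalue. With $D=\operatorname{diag}(v)$, we have
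$$\Sigma=D-C,\qquad C\mathbf 1=v,\qquad \mathbf 1^\top C\mathbf 1=V>0 .$$

Given $z$, put $z_0=z-(v^\top z/V)\mathbf 1$, so that $\mathbf 1^\top Cz_0=0$. Then $z_0^\top Cz_0\le0$, because otherwise $C$ would be positive definite on the plane spanned by $\mathbf 1$ and $z_0$. Since $\Sigma\mathbf 1=0$,
$$z^\top\Sigma z=z_0^\top Dz_0-z_0^\top Cz_0\ge z_0^\top Dz_0=z^\top Hz .$$

Finally, $D^{-1/2}HD^{-1/2}$ is the orthogonal projection onto the complement of the vector $(\sqrt{v_i})_i$. The matrix $D^{-1/2}(\Sigma-H)D^{-1/2}$ is positive semidefinite and annihilates that vector. Its diagonal entries are $v_i/V$, so its trace is one. Its eigenvalues $\epsilon_k$ on the complement are therefore nonnegative and sum to one. Each is at most one, which gives $\Sigma\preceq2H$. ∎

## C The likelihoods and estimators

### C.1 Proof of Theorem 2

Consider one risk set. Let $\theta^0=\theta(\beta)$, $\pi^0=\nabla\psi(\theta^0)$ and $\eta=\operatorname{logit}\pi^0$. Define
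$$\Psi(x)=\psi(\theta^0+x)-\psi(\theta^0),\qquad\widetilde\Psi(x)=\widetilde\psi(\eta+x)-\widetilde\psi(\eta).$$
For $\pi\in\mathcal P$, put
$$F(\pi)=\sup_x\{x^\top\pi-\Psi(x)\},\qquad\widetilde F(\pi)=\sum_i\Big\{\pi_i\log\frac{\pi_i}{\pi_i^0}+(1-\pi_i)\log\frac{1-\pi_i}{1-\pi^0_i}\Big\}.$$
Then
$$\Psi(x)=\max_{\pi\in\mathcal P}\{x^\top\pi-F(\pi)\},\qquad\widetilde\Psi(x)=\max_{\pi\in\mathcal P}\{x^\top\pi-\widetilde F(\pi)\}. \tag{C.1}$$
The first formula is Legendre duality together with (F3). In the second, the intercept $\alpha$ is the Lagrange multiplier of the constraint $\sum_i\pi_i=d$.

Both $F$ and $\widetilde F$ are smooth on the convex set $\mathcal P$, and both attain their minimum value $0$ at $\pi^0$. Let $h$ satisfy $\sum_ih_i=0$. Their second derivatives at $\pi$ in direction $h$ are, respectively,
$$h^\top\Sigma^+h\qquad\text{and}\qquad\sum_i\frac{h_i^2}{v_i}=h^\top H^+h .$$
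Here $\Sigma$ and $H$ are evaluated at the mean $\pi$, and $+$ denotes the pseudoinverse.

The null space of both matrices consists of the constant vectors. Theorem 1 therefore gives $\Sigma^+\preceq H^+\preceq2\Sigma^+$. Integrating twice along the segment from $\pi^0$ to $\pi$ yields $F\le\widetilde F\le2F$. By (C.1),
$$2\Psi(x/2)\le\widetilde\Psi(x)\le\Psi(x).$$

For a set outside $\mathcal J$, the same inequalities hold with $\Psi$ in place of $\widetilde\Psi$, because $\Psi$ is convex and $\Psi(0)=0$. Take $x=\theta_s(\delta)$, subtract each term from $y_s^\top x$, and sum over $s$. This proves the first claim. Taking suprema over $\delta$ proves the second. ∎

### C.2 Proof of Theorem 3

A strictly concave function on $\mathbb R^p$ has a maximizer if and only if it tends to $-\infty$ at infinity. By Theorem 2 at $\beta=0$, this holds for $\ell$ if and only if it holds for $\widetilde\ell$. The weights $\omega_{si}$ are positive, so Assumption 1 makes $\Omega$ positive definite.

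For arrays $x=(x_{si})$ and $z=(z_{si})$, define the semi-inner product
$$\langle x,z\rangle=\sum_s\sum_i\omega_{si}(x_{si}-\bar x_s)(z_{si}-\bar z_s)=\sum_s\frac{\sum_{i<j}\omega_{si}\omega_{sj}(x_{si}-x_{sj})(z_{si}-z_{sj})}{\sum_i\omega_{si}}, \tag{C.2}$$
where bars denote $\omega$-weighted means. Then $\|\theta(b)\|=\|b\|_\Omega$.

Let $\eta_{si}=g_s(\pi_{si})$ and $z_{si}=g_s(\pi_{si})-g_s(q_{si})$. Within each set, $z$ differs from $\eta-\theta(\widetilde\beta)$ by a constant. Also $\omega_{si}z_{si}=\pi_{si}-q_{si}$, and these sum to zero within each set, so $\bar z_s=0$.

Subtracting the score equations of the two estimators gives $\sum_{s,i}L_{si}(\pi_{si}-q_{si})=0$. Hence, for every $b$,
$$\langle\theta(b),\,\eta-\theta(\widetilde\beta)\rangle=\sum_{s,i}b^\top L_{si}(\pi_{si}-q_{si})=0. \tag{C.3}$$
Thus $\theta(\widetilde\beta)$ is the orthogonal projection of $\eta$ onto $\{\theta(b):b\in\mathbb R^p\}$.

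Within each set, $\eta_{si}-\eta_{sj}$ equals $\theta_{si}(\widehat\beta)-\theta_{sj}(\widehat\beta)$ times a number in $[r_-,r_+]$. For $s\in\mathcal J$ this is Lemma 1. For $s\notin\mathcal J$ the number is $1$. Write $\bar r=(r_++r_-)/2$. The second form of (C.2) gives
$$\|\eta-\bar r\,\theta(\widehat\beta)\|\le\frac{r_+-r_-}2\,\|\theta(\widehat\beta)\| .$$
The projection of $\eta-\bar r\,\theta(\widehat\beta)$ is $\theta(\widetilde\beta-\bar r\widehat\beta)$. Projection does not increase the seminorm, which proves the main inequality.

The same argument applies with $[1,2]$ in place of $[r_-,r_+]$, and the norm bounds then follow from the triangle inequality. Squaring the inequality for $[1,2]$ gives
$$3\,\widehat\beta^\top\Omega\widetilde\beta\ge\|\widetilde\beta\|_\Omega^2+2\|\widehat\beta\|^2_\Omega\ge2\sqrt2\,\|\widetilde\beta\|_\Omega\|\widehat\beta\|_\Omega,$$
which is the bound on the angle. ∎

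### C.3 Proof of Corollary 1

Changing the sign of the covariate reduces the claim to the case $\widehat\beta\ge0$. The bounds on $\widetilde\beta$ are Theorem 3 with $p=1$.

For the Breslow estimator, note that $\pi_i/w_i=e^i_{d-1}/e_d$ is ordered oppositely to $w_i$ across the members of a set. For $\beta\ge0$, Chebyshev's sum inequality with weights $w_i$ therefore gives
$$\sum_iL_i\pi_i\le d\,\frac{\sum_iL_iw_i}{\sum_iw_i},$$
with equality at $\beta=0$. So the Breslow score equals $\ell'(0)\ge0$ at zero and is at most $\ell'(\widehat\beta)=0$ at $\widehat\beta$. It is continuous and strictly decreasing, so its root lies in $[0,\widehat\beta]$. The argument is unchanged if the Breslow score also includes sets in which everybody fails, where $\pi_i=1$. ∎

### C.4 Proof of Corollary 2

Write $\widehat\theta_s=\theta_s(\widehat\beta)$ and $\widetilde\theta_s=\theta_s(\widetilde\beta)$. By (F3), choose $\theta'_s$ with $\nabla\psi_s(\theta'_s)=q_s$, taking $\theta_s'=\widetilde\theta_s$ for $s\notin\mathcal J$.

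The profile score equation gives $\sum_s(y_s-q_s)^\top(\widehat\theta_s-\widetilde\theta_s)=0$. Convexity gives $\psi_s(\widehat\theta_s)\ge\psi_s(\theta_s')+q_s^\top(\widehat\theta_s-\theta'_s)$. Together these imply
$$\ell(\widehat\beta)-\ell(\widetilde\beta)\le\sum_{s\in\mathcal J}\big\{\psi_s(\widetilde\theta_s)-\psi_s(\theta'_s)-q_s^\top(\widetilde\theta_s-\theta'_s)\big\}. \tag{C.4}$$

Fix $s\in\mathcal J$ and put $x=\widetilde\theta-\theta'$. Lemma 1 at $\theta'$ gives $\widetilde\theta_i-\widetilde\theta_j=(1+\kappa_{ij})(\theta'_i-\theta'_j)$ with $\kappa_{ij}>0$. So $\theta'$ has range at most $M$, and we may take $\kappa_{ij}\le\lambda^+(m,M)$. Hence
$$|x_i-x_j|\le\frac{\kappa_{ij}}{1+\kappa_{ij}}M\le\frac M{2+(m-2)e^{-M}}\le\frac{Me^M}m .$$

By Taylor's theorem, the summand in (C.4) equals $\frac12x^\top\Sigma x$ at an intermediate point. By Theorem 1 and the bound $V\le d$, it is at most
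$$x^\top Hx\le \frac d4\Big(\frac{Me^M}m\Big)^2 .$$
Summing over $s$ and multiplying by two proves the first bound.

For a single right-censored sample, list the sets of $\mathcal J$ in time order as $1,\dots,K$. For $s<K$ we have $m_{s+1}\le m_s-d_s$, so $d_s/m_s^2\le1/m_{s+1}-1/m_s$. Also $d_K/m_K^2\le1/m_K$. The sum is therefore at most $2/m_K$, which proves the second bound. ∎

### C.5 Proof of Corollary 3

Let $\Phi(\beta)$ and $\widetilde\Phi(\beta)$ be the expected contributions of one stratum to $\ell(\beta)-\ell(0)$ and $\widetilde\ell(\beta)-\widetilde\ell(0)$. Strata with $d\in\{0,m\}$ contribute zero. The gradients of the contributions are bounded by $\sum_i\|L_i\|$, so both functions are finite and may be differentiated under the expectation.

Given the covariates and the intercept, the event $0<d<m$ has positive probability. With the assumption on the covariates, this makes both functions strictly concave.

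The conditional score has mean zero at $\beta_0$, so $\beta_0$ maximizes $\Phi$. Theorem 2 gives $\widetilde\Phi(\beta)\le2\Phi(\beta/2)$, so $\widetilde\Phi$ tends to $-\infty$ at infinity and has a unique maximizer $\beta_*$. If random concave functions converge pointwise in probability to a function with a unique maximizer, then their maximizers exist with probability tending to one and converge in probability to it (Newey and McFadden, 1994, Theorem 2.7). Hence $\widetilde\beta\to\beta_*$.

Now repeat Section C.2 with $\pi$ evaluated at $\beta_0$, with $q$ evaluated at $\beta_*$, and with the sum over sets replaced by an expectation over the event $0<d<m$. This defines $\Omega_*$. All terms are integrable, because $0<\omega_i\le1/4$ and Lemma 1 bounds the differences of $\eta$. The ball inequality follows.

Suppose that $\beta_0\ne0$. Every $\kappa_{ij}$ is positive, so (C.2) and (C.3) give
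$$\beta_0^\top\Omega_*\beta_*=\langle\theta(\beta_0),\eta\rangle>\|\beta_0\|^2_{\Omega_*}.$$
The Cauchy–Schwarz inequality then gives $\|\beta_*\|_{\Omega_*}>\|\beta_0\|_{\Omega_*}$. If $m\ge3$, every $\kappa_{ij}$ is less than one, so $\beta_0^\top\Omega_*\beta_*<2\|\beta_0\|^2_{\Omega_*}$. If $m=2$, then $\beta_*=2\beta_0$ by Example 1. The claim for $p=1$ follows. ∎

### C.6 Proof of Corollary 4

The function $\widetilde\ell_\beta$ is strictly concave. By the upper bound in Theorem 2 it tends to $-\infty$ at infinity, so it has a unique maximizer $\delta$. Using both bounds of that theorem,
$$\ell(\beta+\delta/2)-\ell(\beta)\ge\tfrac12\widetilde\ell_\beta(\delta)\ge\tfrac12\widetilde\ell_\beta(\widehat\beta-\beta)\ge\tfrac12\{\ell(\widehat\beta)-\ell(\beta)\}.$$
Hence $\mathrm{LR}(\beta+\delta/2)\le\frac12\mathrm{LR}(\beta)$, and the claim follows by induction. ∎
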